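# Specification tests for nonsmooth regression models with general measurement errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Song and Yuan (2025) proved a root-$n$ limit theorem for a projected residual process in errors-in-variables regression. They require a smooth regression function, a smooth latent density, and an error that is normal or whose characteristic function is the reciprocal of a polynomial. We project out the latent distribution together with the parameter, and obtain a root-$n$ limit for much wider classes of errors and regressions, with no latent density, bandwidth or preliminary estimator. A multiplier bootstrap controls size uniformly with no smoothness assumption, and under weak continuity and identification conditions the test is consistent against every fixed alternative. The same test remains effective where root-$n$ power is impossible. For a kink or jump at an unknown location and normal errors, it detects compactly supported departures of size $\exp\{-c(\log n)^{3/4}\}$, and no uniformly valid test improves the exponent $3/4$. Size control and detection rates extend to unknown, asymmetric errors when a second measurement is available.

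## 1 Introduction

Tests of a parametric regression function are well developed when the regressor is observed; see Bierens (1982), Härdle and Mammen (1993) and Stute (1997). Less is available when it is measured with error. Hall and Ma (2007) treated polynomial models. Otsu and Taylor (2021) compared a deconvolution estimator with the parametric fit, and Kato and Sasaki (2019) constructed confidence bands, both at nonparametric rates. Ma et al. (2011) gave score-type tests for models that specify the conditional distribution of the response.

The closest work is Song and Yuan (2025), henceforth SY. Building on Dong and Taylor (2022), they deconvolve a residual-marked process and project out the regression parameter. Their Theorems 3.1 and 3.2 give a root-$n$ limit in two cases. In the first, the error characteristic function is the reciprocal of a polynomial, and the regression function and latent density have more derivatives than its degree. In the second, the error is normal and both functions are infinitely differentiable. They also need an estimator converging faster than $n^{-1/4}$, and their consistency result excludes some alternatives. The heteroskedasticity tests of Song and Yuan (2026) rest on conditions of the same kind.

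We treat the latent distribution as a second nuisance parameter and project it out too. This improves on SY in four ways.

1. The root-$n$ limit holds under a rank condition, with no latent density. We verify the condition for piecewise smooth regressions with ordinary smooth errors, logistic and rational regressions with normal errors, and polynomial regressions with errors whose characteristic function has zeros (Theorems 3.1 and 3.2).
2. Size is controlled uniformly under moment conditions alone (Theorem 5.1), and no fixed alternative is excluded from consistency (Theorem 3.4).
3. For segmented polynomials and normal scale mixture errors, we determine when root-$n$ power is possible. For supersmooth errors of order $\gamma\in(1,2]$, we find the detection boundary up to a constant in the exponent. Our test attains it without knowing the knot (Theorems 3.5 and 3.6).
4. With repeated measurements, the errors need not be symmetric or identically distributed (Theorem 4.1).

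Several ingredients are borrowed. Tsiatis and Ma (2004) project out the latent distribution in likelihood models, and Chen and Santos (2018) relate tangent spaces to local testability. Limits of distances to a set go back to Chernoff (1954); see also Kitamura and Stoye (2018), Fang and Santos (2019) and Chernozhukov et al. (2023). Our bootstrap maximizes over a confidence set as in Berger and Boos (1994), and adds a tolerance as in Andrews and Shi (2013). The device of multiplying a regression function by a weight that makes the product smooth is due to Butucea and Taupin (2008). For piecewise smooth regressions, their weights give root-$n$ estimation when $\gamma<1$, and errors of order $\exp\{-c(\log n)^s\}$ with $s<1/2$ under normal noise. Weights appear only in our proofs, and the exponent $3/4$ needs a different construction.

Section 2 defines the statistic and Section 3 gives its asymptotic theory. Section 4 treats unknown errors, Section 5 the bootstrap, and Section 6 concludes. Proofs are in the appendices.

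## 2 The testing framework

### 2.1 The testing problem

We observe i.i.d. copies $(Y_i,W_i)$, $i\le n$, of real variables satisfying
$$Y=m(X)+U,\quad \mathbb E[U|X]=0,\qquad W=X+\epsilon,\quad \mathbb E\epsilon=0,\tag{2.1}$$
where $\epsilon$ is independent of $(Y,X)$. The law $F_0$ of $X$ is unknown. The characteristic function $\varphi$ of $\epsilon$ is known until Section 4. Given measurable functions $g_\theta=g(\cdot;\theta)$, we test
$$H_0:\ m=g_{\theta_0}\quad F_0\text{-a.e. for some }\theta_0\in\Theta\subset\mathbb R^d$$
against its negation $H_1$. Fix a convex function $\bar g\ge1$ with $|g_\theta|\le\bar g$ for all $\theta$. For a bounded model, $\bar g$ can be constant.

### 2.2 A joint projection approach

For a finite signed measure or integrable function $\lambda$, write $\lambda^{ft}(t)=\int e^{itx}d\lambda(x)$. Let $\nu$ be the standard Cauchy law, and regard $\mathbb H=L^2(\nu;\mathbb C)^2\times\mathbb R$ as a real Hilbert space. With $\xi$ the argument of the functions, put
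$$\Psi=\big(e^{i\xi W},\ Ye^{i\xi W},\ 1+\bar g^2(W)\big),\qquad \mu_P=\mathbb E_P\Psi,\qquad \hat\mu_n=\frac1n\sum_{i=1}^n\Psi_i .$$
Define $\mu(\theta,F,v)=\big(\varphi F^{ft},\varphi\,(g_\theta F)^{ft},v\big)$ and
$$\mathcal C=\Big\{\mu(\theta,F,v):\ \theta\in\Theta,\ F\text{ a probability law},\ \int\bar g^2dF\le v\Big\}.$$
Jensen's inequality gives $\mathbb E\bar g^2(X)\le\mathbb E\bar g^2(W)$, so $\mu_P\in\mathcal C$ under $H_0$. The third coordinate serves only to control the tails of $F$.

Let $\tilde\mu_n=\mu(\hat\theta_n,\hat F_n,\hat v_n)\in\mathcal C$ be a measurable choice with $\|\hat\mu_n-\tilde\mu_n\|\le\operatorname{dist}(\hat\mu_n,\mathcal C)+1/n$. The projected residual process and the test statistic are
$$S_n=\hat\mu_n-\tilde\mu_n,\qquad T_n=\sqrt n\,\operatorname{dist}(\hat\mu_n,\mathcal C).$$
Thus $T_n^2$ is of Cramér–von Mises type. For fixed $\theta$ the minimization is convex, and it involves no division by $\varphi$.

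## 3 Asymptotic theory

### 3.1 Asymptotic null distributions

**Assumption 3.1.**

(i) Model (2.1) holds and $\mathbb E[|Y|^{2+\zeta}+\bar g(W)^{4+2\zeta}+|W|]\le M$ for some $\zeta\in(0,1]$ and $M<\infty$.

(ii) The set $\{\varphi\ne0\}$ is dense in $\mathbb R$.

(iii) $\Theta$ is compact. For each $\theta$, the function $g$ is jointly continuous at $(x,\theta)$ for $F_0$-a.e. $x$.

The test does not use $M$ or $\zeta$. Part (ii) allows uniform errors. Part (iii) allows jumps at unknown locations when $F_0$ has no atoms.

Under $H_0$, write $g_0=g_{\theta_0}$, $\mu_0=\mu_P$ and $\dot g=\partial g(\cdot;\theta_0)/\partial\theta$. For $\Delta\in L^1(F_0)$ and $b\in\mathbb R^d$, set
$$\mu_\Delta=\big(0,\varphi\,(\Delta F_0)^{ft},0\big),\qquad \dot\mu b=\mu_{b^\top\dot g}.$$
Let $\mathcal C_0$ be the convex subset of $\mathcal C$ with $\theta=\theta_0$, and let $\mathcal T_0$ be the closed cone generated by $\mathcal C_0-\mu_0$. Let $\mathcal T$ be the closure of $\mathcal T_0+\dot\mu\mathbb R^d$, and let $\Pi$ be the metric projection onto this convex cone.

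**Assumption 3.2.**

(i) $\theta_0$ is interior to $\Theta$ and is the only $\theta$ with $g_\theta=g_0$ $F_0$-a.e.

(ii) For $\theta,\theta'$ near $\theta_0$, $|g_\theta-g_{\theta'}|\le C\bar g\,|\theta-\theta'|$. For $F_0$-a.e. $x$, the derivative $\partial g/\partial\theta$ exists near $(x,\theta_0)$ and is continuous at that point.

(iii) $\dot\mu b\notin\mathcal T_0$ for every $b\neq0$.

Let $\mathbb G$ be the centered Gaussian element of $\mathbb H$ with the covariance of $\Psi$. The symbol $\Longrightarrow$ denotes weak convergence.

**Theorem 3.1.** *Under $H_0$ and Assumptions 3.1 and 3.2, $\hat\theta_n-\theta_0=O_p(n^{-1/2})$ and*
$$\sqrt nS_n\Longrightarrow\mathbb G-\Pi\mathbb G\ \text{ in }\mathbb H,\qquad T_n\Longrightarrow\operatorname{dist}(\mathbb G,\mathcal T).$$
*If $g_0$ is continuous and $F_0$ has support $\mathbb R$, then $\mathcal T$ is a linear space and the limit process is centered Gaussian.*

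The rank condition (iii) says that a change in $\theta$ cannot be imitated to first order by a change in $F$. To verify it, put $\ell(t)=\min_{|s|\le|t|}|\varphi(s)|$ and consider
$$\int_1^\infty\frac{\log(1/\ell(t))}{t^2}\,dt<\infty.\tag{3.1}$$

**Theorem 3.2.** *Let $H_0$ and Assumptions 3.1 and 3.2(ii) hold, and let $\mathbb E[\dot g(X)\dot g(X)^\top]$ be nonsingular. Suppose that one of the following holds.*

*(a) $\ell(t)\ge c(1+|t|)^{-\beta}$, and $g_0$ is $C^k$ on an open set of $F_0$-probability one, for an integer $k\ge\beta+1$.*

*(b) Condition (3.1) holds, and $g_0$ is real analytic on an open set of $F_0$-probability one.*

*(c) $g_0$ is a finite sum of terms $ax^j\cos(bx+c)$, with integers $j\ge0$.*

*(d) $\ell(t)\ge ce^{-Ct^2}$, and $g_0=p/q$, where $p,q$ are entire of order less than two and real on $\mathbb R$, and $q$ has no real zero.*

*Then Assumption 3.2(iii) holds. Moreover, $\mu_\Delta\notin\mathcal T$ for every bounded $\Delta$ that is not $F_0$-a.e. of the form $b^\top\dot g$.*

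Case (a) contains the errors and regression functions of Assumption 3.2 in SY. Cases (a) and (b) cover the kink model $\theta_1+\theta_2x+\theta_3(x-\theta_4)_+$. Case (d) contains the examples that SY list for normal errors, namely sums and products of polynomials, exponentials and circular functions. It also contains their ratios, such as the logistic function. We do not claim that (d) contains every function satisfying their high-level series condition. Compared with SY, we use a different process and slightly higher moments, and we replace their assumed estimator by compactness and identification.

### 3.2 Asymptotic power

Fix the law of $(X,U,\epsilon)$ and a bounded measurable $\Delta$, and consider
$$H_{1n}:\ Y=g_0(X)+\delta_n\Delta(X)+U,\qquad 0<\delta_n\to0.$$
Under $H_{1n}$, the assumptions and the objects $\mu_0,\mathbb G,\mathcal T$ refer to the null law with $\delta_n=0$.

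**Theorem 3.3.** *Let Assumptions 3.1 and 3.2 hold. Under $H_{1n}$ with $\delta_n=n^{-1/2}$,*
$$\sqrt nS_n\Longrightarrow\mathbb G+\mu_\Delta-\Pi(\mathbb G+\mu_\Delta).$$
*If $\sqrt n\delta_n\to\infty$ and $\mu_\Delta\notin\mathcal T$, then $T_n\to\infty$ in probability.*

**Theorem 3.4.** *Under $H_1$ and Assumption 3.1, $T_n/\sqrt n$ converges in probability to a positive constant.*

In particular, we do not need condition (3.8) of SY, which excludes alternatives tangent to the model at the pseudo-true parameter.

### 3.3 Detection boundaries for segmented models

We now drop Assumption 3.2.

**Assumption 3.3.**

(i) $g(x;\theta)=p_-(x;\theta)1\{x\le\tau(\theta)\}+p_+(x;\theta)1\{x>\tau(\theta)\}$, where $p_\pm$ are polynomials of degree at most $k_0$. Their coefficients and $\tau$ are continuous in $\theta$, and $p_-\ne p_+$ at $\theta_0$.

(ii) $F_0$ has a bounded, a.e. positive density $f_0$. The function $\Delta$ is bounded, compactly supported and not a.e. zero.

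For $\gamma\ge1$, write $\kappa=(1+\gamma)/(2\gamma)$.

**Theorem 3.5.** *Under Assumptions 3.1 and 3.3 and $H_{1n}$, we have $T_n\to\infty$ in probability in either of the following cases.*

*(i) Condition (3.1) holds and $\sqrt n\delta_n\to\infty$.*

*(ii) $\ell(t)\ge ce^{-C|t|^\gamma}$ for some $\gamma\ge1$, and $\delta_n\ge\exp\{-c_1(\log n)^\kappa\}$ for a sufficiently small constant $c_1>0$.*

Let $\mathcal P_0(M,\zeta)$ be the set of null laws satisfying Assumption 3.1(i). Call a sequence of tests *uniformly valid* if $\limsup_n\sup_{P\in\mathcal P_0(M,\zeta)}P(\text{reject})\le\alpha$ for all $M,\zeta$. By Theorem 5.1, our test is uniformly valid and has power tending to one in Theorem 3.5.

**Theorem 3.6.** *Let Assumptions 3.1 and 3.3 hold. Suppose that $\epsilon$ is $N(0,S^2)$ given a random scale $S$, and that $(g_0(X)+U,X)$ has a density at least $ce^{-C_0x^2}$ at every $(y,x)$ with $|y|\le2$. Then every uniformly valid test has limiting power at most $\alpha$ under $H_{1n}$ in either of the following cases.*

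*(i) Condition (3.1) fails and $\delta_n=O(n^{-1/2})$.*

*(ii) $\varphi(t)\le Ce^{-c|t|^\gamma}$ for some $\gamma\in(1,2]$, and $\delta_n\le\exp\{-C_1(\log n)^\kappa\}$ for a sufficiently large constant $C_1$.*

The constants $c_1,C_1$ depend on the model, the null law and $\Delta$. The density condition holds when the pieces are linear and $X,U$ are independent normal variables. Normal scale mixtures include the Laplace, logistic, Student and normal laws, as well as $\varphi(t)=\exp\{1-(1+t^2)^{\gamma/2}\}$ for $0<\gamma\le2$.

Within this class, (3.1) is therefore necessary and sufficient for root-$n$ detection. For normal errors the boundary is
$$\log(1/\delta_n)\asymp(\log n)^{3/4}.$$
This rate is faster than every power of $1/\log n$ and slower than every power of $1/n$.

## 4 Case of unknown measurement error distribution

Suppose that we also observe $W^r=X+\epsilon^r$.

**Assumption 4.1.**

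(i) $(Y,X)$, $\epsilon$ and $\epsilon^r$ are mutually independent, and $\mathbb E[|W|^{2+\zeta}+|W^r|]\le M$.

(ii) The characteristic functions $\varphi,\varphi_r$ of $\epsilon,\epsilon^r$ have no real zeros.

Put $Z=W-W^r$ and $\Psi^r=(\Psi,e^{i\xi Z},We^{i\xi Z},W,|W|)$, with values in the corresponding product Hilbert space. Let $\mathcal C^r$ consist of the vectors $\mathbb E\Psi^r$ under all laws satisfying (2.1), $H_0$, the independence in (i), and $\mathbb E\|\Psi^r\|<\infty$. Both error laws vary in this definition. Define $T_n^r$ as $T_n$, using $\Psi^r$ and $\mathcal C^r$. In this setting, $\ell(t)$ means $\min_{|s|\le|t|}\min\{|\varphi(s)|,|\varphi_r(s)|\}$.

**Theorem 4.1.** *Let Assumptions 3.1 and 4.1 hold.*

*(i) Theorems 3.4 and 3.5 hold for $T_n^r$.*

*(ii) Suppose that Assumption 3.2(i) and the hypotheses of Theorem 3.2 hold, with $k\ge3\beta+3$ in case (a). If $\Delta$ is not $F_0$-a.e. of the form $b^\top\dot g$ and $\sqrt n\delta_n\to\infty$, then $T_n^r\to\infty$ in probability under $H_{1n}$.*

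For comparison, SY assume identically distributed symmetric errors, and their bandwidth conditions require more than $5\beta+3$ derivatives. We obtain rates here, but no limit law for $T_n^r$.

If both errors are normal, the exponent $3/4$ remains optimal. Indeed, the precision-weighted mean of $W,W^r$ and $Y$ are jointly independent of $Z$, whose law involves only the errors. Theorem 3.6 therefore applies even when the error laws are revealed.

## 5 Multiplier bootstrap

Let $V_i$ be i.i.d. standard normal variables independent of the data. Define
$$\mathbb G_n^*=\frac1{\sqrt n}\sum_{i=1}^nV_i(\Psi_i-\hat\mu_n),\qquad \Gamma_{n,\mu}(h)=\sqrt n\,\operatorname{dist}(\mu+n^{-1/2}h,\mathcal C),$$
$$T_n^*=\sup\big\{\Gamma_{n,\mu}(\mathbb G_n^*):\ \mu\in\mathcal C,\ \|\mu-\hat\mu_n\|<n^{-1/2}\log n\big\},$$
where $\sup\emptyset=0$. Let $c_n^*$ be the conditional $(1-\alpha)$-quantile of $T_n^*$. We reject when
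$$T_n>c_n^*+1/\log n.$$
With repeated measurements, use $\Psi^r$ and $\mathcal C^r$ throughout.

**Theorem 5.1.** *For every model $\{g_\theta\}$ with envelope $\bar g$, every error law, and $n\ge2$,*
$$\sup_{P\in\mathcal P_0(M,\zeta)}P(\text{reject})\le\alpha+C/\log n,$$
*where $C$ depends only on $M$ and $\zeta$. Along any sequence of laws satisfying Assumption 3.1(i) with fixed $M,\zeta$, we have $c_n^*=O_p(1)$. Both statements hold for the repeated-measurement test if Assumption 4.1(i) is added.*

Since $T_n^*\le\|\mathbb G_n^*\|$, one may instead use the quantile of $\|\mathbb G_n^*\|$, which requires no optimization. This preserves Theorem 5.1 and all the detection rates. The smaller value $c_n^*$ also gives exact asymptotic size.

**Theorem 5.2.** *Let Assumptions 3.1 and 3.2 hold, with $\alpha\in(0,1/2)$ and $\operatorname{Var}(U|X)>0$ a.s. Suppose that $\Delta$ is bounded and $\mu_\Delta\notin\mathcal T$. Let $c_\alpha$ be the $(1-\alpha)$-quantile of $\operatorname{dist}(\mathbb G,\mathcal T)$. Then the rejection probability tends to $\alpha$ under $H_0$. Under $H_{1n}$ with $\delta_n=n^{-1/2}$, it tends to*
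$$\mathbb P\{\operatorname{dist}(\mathbb G+\mu_\Delta,\mathcal T)>c_\alpha\},$$
*which exceeds $\alpha$ if $\mathcal T$ is linear.*

## 6 Conclusion

Once the latent distribution is projected out, size control needs only moments. Smoothness determines power, and one statistic covers both the root-$n$ regime and the slower regime of segmented models with supersmooth errors. The price is an optimization over distributions, whose numerical performance we have not studied. The exact constant in the detection boundary and the limit law under unknown errors remain open.

## Appendix A. Definitions and cited results

Positive constants $c,C$ may change from line to line and do not depend on $n$. Write $\mathbb G_n=\sqrt n(\hat\mu_n-\mu_P)$. A point of $\mathcal C$ or $\mathcal C^r$ is *generated by* $(\theta,F)$ if it arises from that parameter and latent law.

Put $\Omega(t)=|\varphi(t)|^2/(1+t^2)$ for known errors, and $\Omega(t)=\ell(t)^6/(1+t^2)^3$ in the setting of Section 4. In both cases $\Omega$ is even and continuous, and
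$$\ell(t)^6(1+t^2)^{-3}\le\Omega(t)\le(1+t^2)^{-1}.$$
Let $\mathcal U$ be the space of continuous integrable real functions with $\|u\|_*^2=\int|u^{ft}|^2/\Omega<\infty$, where $0/0=0$. For $u\in\mathcal U$, the transform $u^{ft}$ is integrable. Hence $u$ is bounded and, for every finite signed measure $\lambda$,
$$\int u\,d\lambda=\frac1{2\pi}\int\overline{u^{ft}}\,\lambda^{ft}\,dt.\tag{A.1}$$
A *weight* is a function $u\in\mathcal U$ with $ug_0\in\mathcal U$.

Let $E_k(w)$ be the error of best uniform approximation of $w$ on $[-B,B]$ by polynomials of degree at most $k$. Let $\mathcal E_\eta$ be the filled ellipse with foci $\pm B$ and semiaxes $B\cosh\eta$, $B\sinh\eta$. We use the following classical facts.

**(F1)** (Bernstein, Nikolskii; see DeVore and Lorentz, 1993.) A polynomial $Q$ of degree $k$ satisfies $\max_{\mathcal E_\eta}|Q|\le e^{k\eta}\max_{[-B,B]}|Q|$ and $\max_{[-B,B]}|Q|\le C(k+1)^2B^{-1}\int_{-B}^B|Q|$, with $C$ absolute. An entire function $w$ satisfies $E_k(w)\le2e^{-k\eta}(e^\eta-1)^{-1}\max_{\mathcal E_\eta}|w|$.

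**(F2)** (Beurling; see Borichev et al., 2004, Section 6.1.) If $w\in C[-B,B]$ vanishes on a set of positive measure and $\sum_k k^{-2}\log^+(1/E_k(w))=\infty$, then $w\equiv0$.

**(F3)** (Hörmander, 1990, Theorem 1.3.5.) If $a_0\ge a_1\ge\dots>0$ and $A=\sum a_j<\infty$, there is a smooth probability density $u$ supported in $[0,A]$ with $|u^{(k)}|\le2^k/(a_0\cdots a_k)$ for all $k$.

## Appendix B. Proofs of theorems

**Proof of Theorems 3.1 and 3.3.** Take $\delta_n=n^{-1/2}$; the null is the case $\Delta=0$. By the central limit theorem and the law of large numbers in $\mathbb H$,
$$h_n:=\sqrt n(\hat\mu_n-\mu_0)\Longrightarrow\mathbb G+\mu_\Delta.$$
Put $k_n=\sqrt n(\tilde\mu_n-\mu_0)$. Since $\mu_0\in\mathcal C$, we have $\|k_n\|\le2\|h_n\|+o(1)$. Lemma C.4(b) then gives $\hat\theta_n-\theta_0=O_p(n^{-1/2})$ and $k_n-\Pi k_n=o_p(1)$.

The functions $\Gamma_{n,\mu_0}$ are 1-Lipschitz. By Lemma C.4(c) they converge to $\operatorname{dist}(\cdot,\mathcal T)$ pointwise, hence uniformly on compact sets. As $h_n$ is tight,
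$$\|h_n-\Pi k_n\|=T_n+o_p(1)=\|h_n-\Pi h_n\|+o_p(1).$$
Convexity of $\mathcal T$ gives
$$\|\Pi k_n-\Pi h_n\|^2\le\|h_n-\Pi k_n\|^2-\|h_n-\Pi h_n\|^2=o_p(1).$$
Thus $\sqrt nS_n=h_n-\Pi h_n+o_p(1)$, which proves the limits. If $\sqrt n\delta_n\to\infty$, Lemma C.4(c) gives $T_n\ge\sqrt n\delta_n\{\operatorname{dist}(\mu_\Delta,\mathcal T)+o(1)\}-O_p(1)$.

It remains to prove linearity. Let $\mathcal L$ be the closed span of $(0,0,1)$ and the vectors $\mu(\theta_0,hF_0,0)$ with $h$ bounded and $\int h\,dF_0=0$. The constraint $\int\bar g^2dF\le v$ is slack at $\mu_0$, so $\mathcal L\subset\mathcal T_0$. Conditioning $F_0$ on intervals shrinking to $x$, and using continuity of $g_0$, shows that $\mu(\theta_0,F,v)-\mu_0\in\mathcal L$ when $F$ is the point mass at $x$. Integrating over $x$ gives $\mathcal C_0-\mu_0\subset\mathcal L$. Hence $\mathcal T_0=\mathcal L$, and $\mathcal T$ is linear. ∎

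**Proof of Theorem 3.2.** Each weight $u$ defines a continuous linear functional on $\mathbb H$,
$$L_u(h)=\frac1{2\pi}\operatorname{Re}\int_{\varphi\ne0}\frac{\overline{u^{ft}}\,h_2-\overline{(ug_0)^{ft}}\,h_1}{\varphi}\,dt.$$
By (A.1), $L_u$ vanishes on $\mathcal C_0$, hence on $\mathcal T_0$, and $L_u(\mu_\Delta)=\int u\Delta\,dF_0$. For $b\ne0$, Lemma C.5 gives a weight with $L_u(\dot\mu b)=1$, so $\dot\mu b\notin\mathcal T_0$. For $\Delta$ outside the span of $\dot g$, it gives a weight with $\int u\dot g\,dF_0=0$ and $\int u\Delta\,dF_0=1$. Then $L_u$ vanishes on $\mathcal T$ but not at $\mu_\Delta$. ∎

**Proof of Theorem 3.4.** By the law of large numbers, $T_n/\sqrt n\to\operatorname{dist}(\mu_P,\mathcal C)$. If this distance were zero, Lemma C.2 and compactness of $\Theta$ would imply $H_0$. ∎

**Proof of Theorem 3.5.** Let $\mu_n$ be the mean of $\Psi$ under $H_{1n}$. Since $\|\mathbb G_n\|=O_p(1)$, it suffices to prove $\sqrt n\operatorname{dist}(\mu_n,\mathcal C)\to\infty$. Suppose instead that, along a subsequence, points generated by $(\theta_n,F_n)$ lie within $Cn^{-1/2}$ of $\mu_n$.

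These points converge to $\mu_0$. By Lemma C.2, every limit point $\theta$ of $\theta_n$ has $g_\theta=g_0$ a.e. The two pieces of $g_0$ differ, so $\tau(\theta_n)\to\tau(\theta_0)$.

From here on we use only inequality (C.2), which is invariant under translation and reflection of $x$. We may therefore assume that $\tau(\theta_0)<0$, that $\tau(\theta_n)<0$, and that $\Delta$ is not a.e. zero on $(0,\infty)$. On that half-line, $g_{\theta_n}$ and $g_0$ equal polynomials $p_n$ and $p_0$ with bounded coefficients. Put $q_n=p_n-p_0$. Taking $v=up_n$ in (C.2) cancels the integral against $F_n$ over $(0,\infty)$, and gives
$$\Big|\int_{x>0}u\,(q_n-\delta_n\Delta)\,dF_0\Big|\le\frac{C}{\sqrt n}\big(\|u\|_*+\|up_n\|_*\big)+C\sup_{x\le0}(1+|x|)^{k_0}|u(x)|.\tag{B.1}$$

*Case (i).* The functions $1,x,\dots,x^{k_0},\Delta$ are linearly independent on a sufficiently long interval $(0,B)$. Lemma C.5 gives $u$ supported there, with $x^ju\in\mathcal U$ and $\int x^ju\,dF_0=0$ for $0\le j\le k_0$, and $\int u\Delta\,dF_0=1$. Then (B.1) yields $\delta_n\le Cn^{-1/2}$, a contradiction.

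*Case (ii), test functions.* Choose $B>0$ such that $\Delta=0$ on $(B,\infty)$, and put $b=\cosh\sqrt B$. Define $B'>B$ by $\cosh\sqrt{B'/2}=2b^2$. With $L=\log n$ and a small constant $a>0$, set
$$R=(2B'+2)L^{1-1/\gamma},\qquad N=\lfloor aL^\kappa\rfloor,\qquad z(x)=\cosh\sqrt{x(1-x/R)}.$$
The function $z$ is entire of exponential type $R^{-1/2}$ and real on $\mathbb R$, where $-1\le z\le e^{\sqrt R/2}$. Moreover,
$$|z|\le1\text{ on }(-\infty,0],\qquad 1\le z\le b\text{ on }[0,B],\qquad z\ge2b^2\text{ on }[B',B'+1].$$

Fix a strictly positive Schwartz function $\omega$ with $\omega^{ft}$ supported in $[-1,1]$. For instance, convolve a normal density with $|\omega_0|^2$, where $0\ne\omega_0^{ft}\in C_c^\infty(-1/2,1/2)$. Let $q$ be a polynomial of degree at most $k_0$ with coefficients bounded by one. Let $Q$ be a polynomial of degree at most $2N$ with $|Q(y)|\le\max(1,y)^{2N}$ for $y\ge-1$.

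Take $u=\omega\,q\,Q(z)$. By the Paley–Wiener theorem, the transforms of $u$ and $up_n$ vanish outside $[-K,K]$, where $K=1+2N/\sqrt R$. Both functions have $L^2$ norm at most $Ce^{N\sqrt R}$. Since $K\le1+2aL^{1/\gamma}$ and $N\sqrt R\le CaL$, a small enough $a$ gives
$$\|u\|_*+\|up_n\|_*\le C\exp\{CK^\gamma+N\sqrt R\}\le Cn^{1/4}.$$
Hence (B.1) becomes
$$\Big|\int_{x>0}\omega\,q\,Q(z)\,(q_n-\delta_n\Delta)\,dF_0\Big|\le Cn^{-1/4}+C\max_{[-1,1]}|Q|.\tag{B.2}$$

*Case (ii), the polynomial coefficients.* Let $\sigma_n$ be the largest absolute coefficient of $q_n$, and put $I_n^2=\int_{x>0}\omega z^{2N}q_n^2\,dF_0$. If $\sigma_n>0$, apply (B.2) with $q=q_n/\sigma_n$ and $Q(y)=y^{2N}$. This gives $I_n^2\le C\sigma_nb^{2N}$. Restricting the integral to $[B',B'+1]$ gives $I_n\ge c\sigma_n(2b^2)^N$. Therefore, also when $\sigma_n=0$,
$$I_n+\sigma_n\le C2^{-N}.\tag{B.3}$$

*Case (ii), the departure.* On $[0,B]$, $z$ converges uniformly to a strictly increasing function $z_\infty$ with $z_\infty(0)=1$. It equals $\cosh\sqrt x$ if $\gamma>1$, and $z$ itself if $\gamma=1$. The image of $\omega\Delta F_0|_{(0,B]}$ under $z_\infty$ is thus a nonzero signed measure on $(1,b]$. So there are $\eta>0$ and a continuous $\chi:[-1,b]\to[-1,1]$, vanishing on $[-1,1+\eta]$, with
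$$\int_0^B\omega\,\chi(z_\infty)\,\Delta\,dF_0\ne0.$$
Let $Q$ be its Bernstein polynomial,
$$Q(y)=\sum_{j=0}^N\chi\Big(\frac{(b+1)j}{N}-1\Big)\binom Nj s^j(1-s)^{N-j},\qquad s=\frac{y+1}{b+1}.$$
Then $Q\to\chi$ uniformly on $[-1,b]$. Hoeffding's inequality gives $\max_{[-1,1]}|Q|\le\exp\{-2N\eta^2/(b+1)^2\}$. For $y\ge-1$, we also have $|Q(y)|\le(|s|+|1-s|)^N\le\max(1,y)^N$.

By Cauchy–Schwarz and (B.3),
$$\int_{x>0}\omega\,|Q(z)q_n|\,dF_0\le C(\sigma_n+I_n)\le C2^{-N}.$$
Now (B.2) with $q=1$ yields $\delta_n\le C(n^{-1/4}+e^{-cN})$, where $c$ does not depend on the subsequence. As $\kappa\le1$, this is at most $Ce^{-2c_1L^\kappa}$ for small $c_1$, contradicting $\delta_n\ge e^{-c_1L^\kappa}$. ∎

**Proof of Theorem 3.6.** Translate the knot to zero, adjusting $c$ and $C_0$. Write $p_\pm$ for the pieces of $g_0$, $\lambda=\Delta f_0$, and $h^\epsilon(w)=\mathbb Eh(w-\epsilon)$. Let $f_n$ be the density of $(Y,X)$ under $H_{1n}$. For large $n$, it is at least $ce^{-C_0x^2}$ when $|y|\le1$.

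Given a bounded, compactly supported $h_0$ with $\int h_0=0$, put $h_1=\lambda+g_0h_0$ and
$$\tilde f_n(y,x)=f_n(y,x)-\delta_n\big\{\tfrac12h_0(x)+\tfrac32y\,h_1(x)\big\}1\{|y|\le1\}.$$
This function integrates to one, and
$$\int(y-g_0(x))\tilde f_n(y,x)\,dy=\delta_n(\lambda-h_1+g_0h_0)(x)=0.$$
Suppose that
$$\delta_n\sup_xe^{C_0x^2}(|h_0(x)|+|h_1(x)|)\to0.\tag{B.4}$$
Then eventually $0\le\tilde f_n\le2f_n$, so $\tilde f_n$ defines a law in a fixed class $\mathcal P_0(M',\zeta)$. Let $P_n,\tilde P_n$ be the two laws of $(Y,W)$. It suffices to make the total variation distance between their $n$-fold products arbitrarily small.

*Case (i).* Let $\rho$ be the normal density proportional to $e^{-C_0x^2}$. We claim that $(0,-\lambda^\epsilon)$ lies in the closure in $L^2(1/\rho^\epsilon)^2$ of the pairs $(h^\epsilon,(g_0h)^\epsilon)$, with $h$ bounded and compactly supported.

Otherwise, separation gives $a,b\in L^2(\rho^\epsilon)$ such that $u(x)=\mathbb Ea(x+\epsilon)$ and $v(x)=\mathbb Eb(x+\epsilon)$ satisfy $v=g_0u$ a.e. and $\int u\lambda\ne0$. Each of $v-p_\pm u$ vanishes a.e. on a half-line, and hence on $\mathbb R$ by Lemma C.8. Thus $(p_+-p_-)u=0$, so $u=0$ a.e. This contradiction proves the claim.

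For any $\eta>0$, we can therefore choose a fixed $h_0$ with $\sum_{j=0}^1\int(h_j^\epsilon)^2/\rho^\epsilon\le\eta^2$. Then $|\int h_0|\le\eta$ by Cauchy–Schwarz. Subtracting $(\int h_0)1_{[0,1]}$ makes the integral zero and changes the bound to $C\eta^2$. Condition (B.4) holds because $h_0$ is fixed. Also $\chi^2(\tilde P_n,P_n)\le C\delta_n^2\eta^2\le C\eta^2/n$. The products have $\chi^2$ divergence at most $e^{C\eta^2}-1$, which is arbitrarily small.

*Case (ii).* We use moment matching by duality, as in Lepski et al. (1999). Put $k=\lceil2\log n\rceil$ and $t=C_2k^{1/\gamma}$, with $C_2$ large enough that $\varphi(t)\le e^{-2k}$. Set $R=k/(5t)$ and $\rho(x)=e^{-2C_0x^2}$. Since $1<\gamma\le2$, we have $R\to\infty$ and $k/\sqrt R+R^{3/2}\le Ck^\kappa$.

Choose $B\ge1$ such that $\lambda$ is supported in $[-B,B]$ and $p_+-p_-$ has no zero on the circle $|z|=B$. Let $Q_1,Q_2$ be polynomials of degree less than $k$. Apply Lemma C.7 to $Q_1+p_+Q_2$ on $[0,R]$ and, by reflection, to $Q_1+p_-Q_2$ on $[-R,0]$. Their difference is $(p_+-p_-)Q_2$. Dividing on the circle and using the maximum principle gives
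$$\Big|\int Q_2\lambda\Big|\le e^{Ck^\kappa}\int_{-R}^R|Q_1+g_0Q_2|\,\rho.$$
By the Hahn–Banach theorem, there is $h_0$ supported in $[-R,R]$, with $|h_0|\le e^{Ck^\kappa}\rho$, such that $\int h_0(Q_1+g_0Q_2)=-\int Q_2\lambda$ for all such $Q_1,Q_2$. So $h_0$ and $h_1$ are both orthogonal to polynomials of degree less than $k$. For large $C_1$, (B.4) holds, and hence $\delta_n\|h_j\|_1\to0$.

Let $\phi_S$ be the $N(0,S^2)$ density. The $L^2$ norm of the $k$th Hermite polynomial gives $\|\phi_S^{(k)}\|_1\le S^{-k}\sqrt{k!}$. For $S>s:=\sqrt k/t$, Taylor's formula therefore yields
$$\|h_j*\phi_S\|_1\le\|h_j\|_1\frac{(R/s)^k}{\sqrt{k!}}\le\|h_j\|_1(\sqrt e/5)^k\le\|h_j\|_1e^{-k}.$$
Also $\mathbb P(S\le s)\le\varphi(t)e^{t^2s^2/2}\le e^{-k}$. Thus $\|h_j^\epsilon\|_1\le2\|h_j\|_1e^{-k}$. The total variation distance between $P_n$ and $\tilde P_n$ is $O(n^{-2})$, and that between their products is $O(n^{-1})$. ∎

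**Proof of Theorem 4.1.** The proofs of Theorems 3.4 and 3.5 use the set $\mathcal C$ only through Lemmas C.1 and C.2, which also cover $\mathcal C^r$. This proves (i).

For (ii), suppose as in Theorem 3.5 that, along a subsequence, points generated by $(\theta_n,F_n)$ lie within $Cn^{-1/2}$ of the true mean. Lemma C.2 gives $\theta_n\to\theta_0$ and $F_n\Longrightarrow F_0$. For each weight $u$, (C.2) with $v=ug_0$ and Lemma C.3 give
$$(\theta_n-\theta_0)^\top\int u\dot g\,dF_0-\delta_n\int u\Delta\,dF_0=O(n^{-1/2})+o(|\theta_n-\theta_0|).$$
By Lemma C.5, we may choose $d+1$ weights dual to the components of $(\dot g,\Delta)$. Hence $|\theta_n-\theta_0|+\delta_n=O(n^{-1/2})$, a contradiction. ∎

**Proof of Theorem 5.1.** Put $\eta=1/\log n$. We may assume $\alpha+\eta<1$. Let $\mathcal W_n$ be as in Lemma C.6. By that lemma and Markov's inequality, the event
$$\mathcal A_n=\{\|\mathbb G_n\|<\log n,\ \mathcal W_n\le\eta^2\}$$
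has probability at least $1-C\eta$.

Under the null, $T_n=\Gamma_{n,\mu_P}(\mathbb G_n)$, and on $\mathcal A_n$ we have $T_n^*\ge\Gamma_{n,\mu_P}(\mathbb G_n^*)$. Let $H(t)=P(T_n>t)$. An $\eta^{-1}$-Lipschitz function lies between the indicators of $(t+\eta,\infty)$ and $(t,\infty)$. So on $\mathcal A_n$, for all $t$,
$$H(t+\eta)\le\mathbb P^*(T_n^*>t)+\eta.$$
Taking $t=c_n^*$ shows that $c_n^*+\eta\ge t_n:=\inf\{t:H(t)\le\alpha+\eta\}$ on $\mathcal A_n$. The rejection probability is thus at most $H(t_n)+C\eta\le\alpha+C\eta$.

Finally, $c_n^*\le(\mathbb E^*\|\mathbb G_n^*\|^2/\alpha)^{1/2}=O_p(1)$ under any laws with bounded moments. The argument is the same for $\Psi^r$. ∎

**Proof of Theorem 5.2.** We first study the limit laws. For $\psi\in\mathbb H$, write $\langle\psi,\Psi\rangle=a(W)Y+b(W)$. If this variable is constant, conditioning on $(X,\epsilon)$ gives $a(W)=0$ a.s. Then $\langle\psi,\mu_\Delta\rangle=\mathbb E[a(W)\Delta(X)]=0$. Hence $\mu_\Delta$ belongs to the support of $\mathbb G$, which is a closed linear space.

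For $h\in\{0,\mu_\Delta\}$, the distribution function of $\operatorname{dist}(\mathbb G+h,\mathcal T)$ is therefore positive on $(0,\infty)$. It is log-concave, because the distance is convex and Gaussian measures are log-concave (Borell, 1974). So it is continuous on $(0,\infty)$ and strictly increasing while below one.

The vector $\psi=\mu_\Delta-\Pi\mu_\Delta$ satisfies $\langle\psi,\cdot\rangle\le0$ on $\mathcal T$ and $\langle\psi,\mu_\Delta\rangle>0$. Thus $\langle\psi,\mathbb G\rangle$ is nondegenerate and $\mathbb P(\mathbb G\in\mathcal T)\le1/2$. In particular, $c_\alpha>0$.

Under either hypothesis, with probability tending to one,
$$\Gamma_{n,\mu_0}(\mathbb G_n^*)\le T_n^*\le\bar\Gamma_n(\mathbb G_n^*),$$
where $\bar\Gamma_n$ is the supremum of $\Gamma_{n,\mu}$ over $\mu\in\mathcal C$ within $2n^{-1/2}\log n$ of $\mu_0$. Both bounding functions are deterministic and 1-Lipschitz. By Lemma C.4(a) and (c), both converge pointwise to $\operatorname{dist}(\cdot,\mathcal T)$. Since $\mathbb G_n\Longrightarrow\mathbb G$, Lemma C.6 shows that the conditional law of $\mathbb G_n^*$ converges weakly in probability to that of $\mathbb G$. Hence $c_n^*\to c_\alpha$ in probability, and Theorems 3.1 and 3.3 give the limiting rejection probabilities.

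If $\mathcal T$ is linear, diagonalize the covariance of $(I-\Pi)\mathbb G$. The squared limit under $H_{1n}$ is $\sum_j(\sigma_jN_j+b_j)^2$, with independent standard normal $N_j$, all $\sigma_j>0$, and some $b_j\ne0$. For $b\neq0$ and $t>0$, we have $\mathbb P(|N_j+b|\le t)<\mathbb P(|N_j|\le t)$. Conditioning on the other terms shows that the power exceeds $\alpha$. ∎

## Appendix C. Lemmas and proofs

In Lemmas C.1, C.2, C.5 and C.6, either setting is allowed. For repeated measurements, add Assumption 4.1 (only part (i) in Lemma C.6) and read $\Psi^r,\mathcal C^r$ for $\Psi,\mathcal C$.

**Lemma C.1.** *Let $P$ satisfy Assumption 3.1(i). Let $\mu\in\mathcal C$ be generated by $(\theta,F)$, with $D=\|\mu-\mu_P\|\le1$. Then $\int\bar g^2dF\le C$ and*
$$\int\big\{|F^{ft}-F_0^{ft}|^2+|(g_\theta F)^{ft}-(mF_0)^{ft}|^2\big\}\Omega\,dt\le CD^2.\tag{C.1}$$
*Consequently, for $u,v\in\mathcal U$,*
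$$\Big|\int(ug_\theta-v)\,dF-\int(um-v)\,dF_0\Big|\le CD(\|u\|_*+\|v\|_*).\tag{C.2}$$
*The constants depend only on $M$.*

**Proof.** The third coordinate bounds $\int\bar g^2dF$. For known errors, (C.1) follows from the definition of the norm.

For repeated measurements, we use a form of Kotlarski's identity; compare Evdokimov (2010) and Kato et al. (2021). Put
$$a(t)=\mathbb Ee^{itZ}=\varphi\overline{\varphi_r},\qquad b(t)=i\,\mathbb E[(W-\mathbb EW)e^{itZ}]=\varphi'\overline{\varphi_r}.$$
Use tildes for the law generating $\mu$. The added coordinates give $\|a-\tilde a\|_{L^2(\nu)}+\|b-\tilde b\|_{L^2(\nu)}\le CD$. They also give $|\tilde\varphi'|\le\mathbb E|\tilde\epsilon|\le2\mathbb E|\tilde W|\le C$. Since $\tilde a\tilde\varphi'=\tilde b\tilde\varphi$,
$$\overline{\varphi_r}\,\varphi^2\,(\tilde\varphi/\varphi)'=a\tilde\varphi'-b\tilde\varphi=(a-\tilde a)\tilde\varphi'-(b-\tilde b)\tilde\varphi.$$
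Integration from zero and Cauchy–Schwarz yield
$$|\tilde\varphi(t)/\varphi(t)-1|\le CD(1+|t|)^{3/2}\ell(t)^{-3}.$$
For $(\tilde\lambda,\lambda)=(F,F_0)$ or $(g_\theta F,mF_0)$, write
$$\tilde\lambda^{ft}-\lambda^{ft}=\frac{\tilde\varphi\tilde\lambda^{ft}-\varphi\lambda^{ft}}{\varphi}-\Big(\frac{\tilde\varphi}{\varphi}-1\Big)\tilde\lambda^{ft}.$$
The first numerator has $L^2(\nu)$ norm at most $D$, and $|\tilde\lambda^{ft}|\le C$. This proves (C.1). In both settings, (C.2) follows from (A.1) and Cauchy–Schwarz. ∎

**Lemma C.2.** *Under Assumption 3.1, suppose that points generated by $(\theta_j,F_j)$ converge to $\mu_P$. Then $F_j\Longrightarrow F_0$, and every limit point $\theta$ of $\theta_j$ satisfies $g_\theta=m$ $F_0$-a.e.*

**Proof.** Since $\Omega$ is bounded below near zero, (C.1) and the inequality $F_j(|x|>2/a)\le a^{-1}\int_{-a}^a(1-F_j^{ft})$ show that $(F_j)$ is tight. By (C.1), the transform of any weak limit agrees with $F_0^{ft}$ on the dense open set $\{\Omega>0\}$, and hence everywhere. So $F_j\Longrightarrow F_0$.

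Let $\theta_j\to\theta$ along a subsequence. The extended continuous mapping theorem (van der Vaart and Wellner, 1996, Theorem 1.11.1) applies by Assumption 3.1(iii). The bound on $\int\bar g^2dF_j$ gives uniform integrability. Thus $(g_{\theta_j}F_j)^{ft}\to(g_\theta F_0)^{ft}$ pointwise. By (C.1) and density again, $g_\theta F_0=mF_0$. ∎

**Lemma C.3.** *Under Assumption 3.2(ii), let $\theta_j,\theta_j'\to\theta_0$, $F_j\Longrightarrow F_0$ and $\sup_j\int\bar g^2dF_j<\infty$. For bounded continuous $u$,*
$$\int u(g_{\theta_j'}-g_{\theta_j})\,dF_j=(\theta_j'-\theta_j)^\top\int u\dot g\,dF_0+o(|\theta_j'-\theta_j|).$$
*Moreover, $\mu(\theta_j',F_j,v)-\mu(\theta_j,F_j,v)=\dot\mu(\theta_j'-\theta_j)+o(|\theta_j'-\theta_j|)$ in $\mathbb H$.*

**Proof.** It suffices to treat subsequences along which $\theta_j'\ne\theta_j$ and $(\theta_j'-\theta_j)/|\theta_j'-\theta_j|\to b$. The quotient $(g_{\theta_j'}-g_{\theta_j})/|\theta_j'-\theta_j|$ is bounded by $C\bar g$. For $F_0$-a.e. $x$, the mean value theorem shows that its value at $x_j$ tends to $b^\top\dot g(x)$ whenever $x_j\to x$. The extended continuous mapping theorem and uniform integrability give the first claim. Taking $u=e^{i\xi x}$ and using dominated convergence in $\xi$ gives the second. ∎

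**Lemma C.4.** *Under $H_0$ and Assumptions 3.1 and 3.2, let $\mu_j=\mu(\theta_j,F_j,v_j)\in\mathcal C$ converge to $\mu_0$, let $0<t_j\to0$, and let $h\in\mathbb H$. Then:*

*(a) $\limsup_jt_j^{-1}\operatorname{dist}(\mu_j+t_jh,\mathcal C)\le\operatorname{dist}(h,\mathcal T)$;*

*(b) $|\theta_j-\theta_0|=O(\|\mu_j-\mu_0\|)$ and $\operatorname{dist}(\mu_j-\mu_0,\mathcal T)=o(\|\mu_j-\mu_0\|)$;*

*(c) $t_j^{-1}\operatorname{dist}(\mu_0+t_jh,\mathcal C)\to\operatorname{dist}(h,\mathcal T)$.*

**Proof.** Lemma C.2 gives $\theta_j\to\theta_0$ and $F_j\Longrightarrow F_0$.

(a) Distances are 1-Lipschitz, so it suffices to treat $h=s\{\mu(\theta_0,F,v)-\mu_0\}+\dot\mu b$, with $s\ge0$ and $\mu(\theta_0,F,v)\in\mathcal C_0$. For large $j$, the point
$$\mu\big(\theta_j+t_jb,\ (1-st_j)F_j+st_jF,\ (1-st_j)v_j+st_jv\big)$$
belongs to $\mathcal C$. By Lemma C.3 it equals $\mu_j+st_j\{\mu(\theta_j,F,v)-\mu_j\}+t_j\dot\mu b+o(t_j)$. By the Lipschitz bound in Assumption 3.2(ii), this is $\mu_j+t_jh+o(t_j)$.

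(b) Put $k_j=\mu(\theta_0,F_j,v_j)-\mu_0\in\mathcal T_0$. Lemma C.3 gives
$$\mu_j-\mu_0=k_j+\dot\mu(\theta_j-\theta_0)+o(|\theta_j-\theta_0|).$$
By the rank condition, $c=\min_{|b|=1}\operatorname{dist}(-\dot\mu b,\mathcal T_0)>0$. The sum of the first two terms lies in $\mathcal T$ and has norm at least $c|\theta_j-\theta_0|$. Both claims follow.

(c) The upper bound is (a) with $\mu_j=\mu_0$. Points of $\mathcal C$ attaining the distance up to $o(t_j)$ are within $O(t_j)$ of $\mu_0$. By (b), they are within $o(t_j)$ of $\mu_0+\mathcal T$, which gives the lower bound. ∎

**Lemma C.5.** *Assume Assumption 3.1(ii) and one of (a)–(d) in Theorem 3.2, with $k\ge3\beta+3$ in (a) for repeated measurements. If $\Delta_1,\dots,\Delta_J$ are linearly independent in $L^1(F_0)$, then $u\mapsto(\int u\Delta_j\,dF_0)_{j\le J}$ maps the weights onto $\mathbb R^J$.*

*Under (3.1) alone, the same holds for functions linearly independent on an open interval $O$, with the weights replaced by those $u\in C_c^\infty(O)$ for which $x^ju\in\mathcal U$, $0\le j\le k_0$.*

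**Proof.** By linear algebra, it suffices to show that a finite measure $\lambda=\Delta F_0$ annihilating all the functions in question is zero (on $O$, for the second statement).

(a) Let $O$ be the stated open set. Every $u\in C_c^\infty(O)$ is a weight, because $u,ug_0\in C_c^k$ and $1/\Omega\le C(1+t^2)^k$. Hence $\lambda=0$.

(b) We use Ingham's (1934) construction. Put $\Lambda(t)=\log\{(1+t^2)^2\ell(t)^{-3}\}$. It is continuous and strictly increasing on $[0,\infty)$, with $\int_1^\infty\Lambda(t)t^{-2}dt<\infty$. A smooth compactly supported function whose transform is $O(e^{-\Lambda})$ belongs to $\mathcal U$.

For $j_0\ge1$, define $t_j>0$ by $\Lambda(t_j)=j_0+j$ and put $a_j=2e/t_j$, $j\ge0$. The counting function $N(t)=\#\{j:t_j\le t\}$ lies between $\Lambda(t)-j_0$ and $\Lambda(t)$. Hence
$$A=\sum_ja_j=2e\int_{t_0}^\infty N(t)t^{-2}dt\to0\qquad\text{as }j_0\to\infty.$$
On a compact interval $I\subset O$, analyticity gives $|g_0^{(j)}|\le C_I^{j+1}j!$. Let $u$ be a translate of the function in (F3), supported in $I$. Since $ja_j\le A$, Leibniz's rule gives
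$$|(ug_0)^{(k)}|\le\frac{C_I2^k}{a_0\cdots a_k}\sum_{j\ge0}(C_IA/2)^j .$$
The series converges for large $j_0$. For $|t|\ge t_0$, integrating by parts $k=N(|t|)-1$ times yields
$$|(ug_0)^{ft}(t)|\le C\prod_{j=1}^k\frac{t_j}{e|t|}\le Ce^{-\Lambda(t)}.$$
The same argument applies with $1$ or $x^j$ in place of $g_0$. These translates form an approximate identity as $j_0\to\infty$, so $\lambda=0$ on $O$. This proves (b) and the second statement.

(c) Let $O$ be the set of $t$ such that $\Omega(t)>0$ and $\Omega(t\pm b)>0$ for each frequency $b$ of $g_0$. It is open, dense and symmetric. If $u^{ft}\in C_c^\infty(O)$, then the real and imaginary parts of $u$ are weights. Hence the continuous function $\lambda^{ft}$ vanishes on $O$, and so everywhere.

(d) Take $u=q(x)e^{-ax^2}\cos(\xi x+b)$ with $a>0$. Both $u$ and $ug_0$ are entire and bounded at $x+iy$ by $C\exp(-ax^2/2+3ay^2/2)$. Shifting the contour bounds their transforms by $Ce^{-t^2/(6a)}$. For small $a$, these functions $u$ are therefore weights for all $\xi$ and $b$. The finite measure $qe^{-ax^2}\lambda$ then has zero transform, so $\lambda=0$. ∎

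**Lemma C.6.** *Let $\mathcal W_n=\sup_f|\mathbb E^*f(\mathbb G_n^*)-\mathbb Ef(\mathbb G_n)|$, where $f$ ranges over 1-Lipschitz functions. Under Assumption 3.1(i), $\mathbb E\mathcal W_n\le Cn^{-c}$, with $c,C$ depending only on $M,\zeta$.*

**Proof.** Each functional coordinate of $\Psi$ has the form $Ae^{i\xi B}$, with $\mathbb E|A|^{2+\zeta}+\mathbb E|B|\le C$. Project these coordinates orthogonally onto step functions with mesh $1/J$ supported on $[-J,J]$, and keep the scalar coordinates. The resulting space has dimension at most $CJ^2$. With $s=\zeta/(2+\zeta)$, Hölder's inequality bounds the mean squared projection error of each coordinate by
$$C\,\mathbb E\big[A^2\{J^{-1}+\min(1,|B|/J)^2\}\big]\le CJ^{-s}.$$
The same bound holds for $\mathbb G_n$ and, in expectation, for $\mathbb G_n^*$.

In the finite-dimensional space, convolve $f$ with $N(0,\sigma^2I)$, $\sigma\le1$. This changes $f$ by at most $C\sigma J$. The second and third derivatives of the result have operator norms at most $C/\sigma$ and $C/\sigma^2$. Its second-order Taylor remainder is thus at most $C\sigma^{-2}\|h\|^{2+\zeta}$. Replacing the summands of $\mathbb G_n$ one at a time by Gaussian vectors with the same covariance costs at most $C\sigma^{-2}n^{-\zeta/2}$.

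Given the data, the projected $\mathbb G_n^*$ is Gaussian with the sample covariance $\hat\Sigma$. Gaussian interpolation between $\hat\Sigma$ and the true covariance $\Sigma$ costs at most $C\sigma^{-1}\sum_{j,k}|\hat\Sigma_{jk}-\Sigma_{jk}|$. By the inequality of von Bahr and Esseen (1965) with exponent $1+\zeta/2$, each term has expectation at most $Cn^{-s}$. Altogether,
$$\mathbb E\mathcal W_n\le C\big(J^{-s/2}+\sigma J+\sigma^{-2}n^{-\zeta/2}+\sigma^{-1}J^4n^{-s}\big).$$
Take $\sigma=J^{-2}$ and $J=\lceil n^{s/7}\rceil$. ∎

**Lemma C.7.** *Fix $a>0$ and $B\ge1$. For $R\ge2B$ and every polynomial $Q$ of degree at most $k$,*
$$\max_{|z|\le B}|Q(z)|\le\exp\{C(k/\sqrt R+R^{3/2})\}\int_0^R|Q(x)|e^{-ax^2}dx,$$
*where $C$ depends only on $a$ and $B$.*

**Proof.** Put $j=\lceil aR^2\rceil$ and $\tilde Q(z)=Q(z)(1-z^2/R^2)^j$, of degree at most $k'=k+2j$. The added factor is at most $e^{-ax^2}$ on $[0,R]$ and at least $c$ in modulus on $|z|\le B$. On that disc,
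$$\frac{|z|+|z-R|}{R}\le1+\frac{2B}R\le\cosh\big(2\sqrt{B/R}\big).$$
Applying (F1) on the interval $[0,R]$ gives
$$\max_{|z|\le B}|\tilde Q(z)|\le C(k'+1)^2e^{2k'\sqrt{B/R}}\int_0^R|\tilde Q|.$$
The factor $(k'+1)^2$ is absorbed because $k/\sqrt R+R^{3/2}\ge k^{3/4}$. ∎

**Lemma C.8.** *Let $\epsilon$ be a normal scale mixture for which (3.1) fails, and let $\rho$ be the $N(0,s_0^2)$ density. For $a,b\in L^2(\rho^\epsilon)$, put $u(x)=\mathbb Ea(x+\epsilon)$ and $v(x)=\mathbb Eb(x+\epsilon)$. If $p$ is a polynomial and $v-pu$ vanishes a.e. on a half-line, then it vanishes a.e. on $\mathbb R$.*

**Proof.** Fix $\chi\in C_c^\infty$ and put $w=(v-pu)*\chi$. This continuous function vanishes on a subinterval of $[-B,B]$ for all large $B\ge1$. We verify the condition in (F2).

Here $\varphi$ is positive and decreasing on $[0,\infty)$. So $L_k=\min\{k,\log(1/\varphi(k))\}$ is positive and nondecreasing. Moreover, $\sum L_k/k^2=\infty$. If $L_k=k$ infinitely often, this follows by summing over the blocks $[k,2k]$. Otherwise it follows from the failure of (3.1).

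Put $s=\sqrt{L_k}/k\ge c/k$ and
$$u_s(z)=\mathbb E\Big[1\{S>s\}\int a(y)\phi_S(y-z)\,dy\Big].$$
Define $v_s$ in the same way, and let $w_s=(v_s-pu_s)*\chi$. We have $\mathbb P(S\le s)\le\varphi(k)e^{k^2s^2/2}\le e^{-L_k/2}$. Cauchy–Schwarz therefore gives $\int(|u-u_s|+|v-v_s|)\rho\le Ce^{-L_k/4}$, and hence
$$\max_{[-B,B]}|w-w_s|\le Ce^{-L_k/4}.$$

For $S>s$, the inequality $y^2/(S^2+s_0^2)\le(y-x)^2/S^2+x^2/s_0^2$ gives
$$|\phi_S(y-z)|\le\Big(1+\frac{s_0}s\Big)\exp\Big\{\frac{(\operatorname{Im}z)^2}{2s^2}+\frac{(\operatorname{Re}z)^2}{2s_0^2}\Big\}\phi_{\sqrt{S^2+s_0^2}}(y).$$
The expectation of the last density is $\rho^\epsilon$, so $w_s$ is entire. Take $\eta=L_k/(2B^2k)\le1/2$. Since $\sinh^2\eta\le2\eta^2$, we obtain $|w_s|\le Ck\,e^{L_k/(4B^2)}$ on $\mathcal E_\eta$. By (F1),
$$E_k(w)\le Ck^2e^{-L_k/(4B^2)}.$$
Now (F2) gives $w=0$ on $[-B,B]$. Since $B$ can be arbitrarily large and $\chi$ is arbitrary, the claim follows. ∎
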